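# The accuracy of a Levenberg-Marquardt method stopped when its standardized residuals look Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a data assimilation problem, Bellavia, Gratton and Riccietti stop their Levenberg-Marquardt method once the residuals pass the Anderson-Darling normality test. We determine what this rule guarantees for $N\to\infty$ uniformly random observation points in $[0,1]^d$, independent Gaussian noise, and a test that estimates mean and variance. For a fixed linear model with an orthonormal basis and exact steps, the error is $N^{-1/(2\kappa)}$ up to logarithms, with probability asymptotically at least one minus the level of the test. Here $\kappa\ge3$ is the order of the first non-Gaussian moment of the standardized initial misfit. On a uniform multilinear finite element space of dimension $n$, the largest $\kappa$ is $\ln n+O(\sqrt{\ln n})$. Over all misfits in a $C^s$ ball with $s>d/2$, the worst standard deviation that the test accepts is
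$$\exp\Big(-\sqrt{\tfrac{s}{2d}\ln N}+O\big((\ln N)^{1/4}\big)\Big).$$
This decays more slowly than every power of $N$, and no normality test that sees only the residuals improves on it.

**keywords** Levenberg-Marquardt method · Stopping criterion · Anderson-Darling test · Moment matching

## 1 Introduction

This paper concerns the data-fitting problem
$$\min_{x\in\mathbb R^n} f(x)=\frac1{2N}\|F(x)\|^2,\qquad F_j(x)=u(x,z_j)-y_j, \tag{1.1}$$
where $u(x,\cdot)$ is a continuous field on $\Omega=[0,1]^d$ that depends differentiably on $x$. The datum $y_j$ is a noisy observation, at the point $z_j$, of the field produced by a true state $x_T$. We write $J$ for the Jacobian of $F$ and call $b_x=u(x,\cdot)-u(x_T,\cdot)$ the *misfit* of $x$.

With Gaussian noise the residuals at $x_T$ are Gaussian, which suggests stopping an iterative method when its residuals look Gaussian. Bellavia, Gratton and Riccietti [3, Section 6.1] do this with the Anderson-Darling test [2], although their convergence theory concerns the gradient norm. We ask how accurate the returned point is.

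The test has two common versions. The description in [3] mentions a specified distribution, but the critical value used there, 1.092, is the one tabulated in [17] for estimated mean and variance. We study this second version, which needs no knowledge of the noise level. Our lower bounds do not apply to a test that uses a known variance.

Rules based on the norm of the residual and a given noise level are well understood, cf. [4], and other residual diagnostics are proposed in [15]. Tests that use the points $z_j$ detect smooth misfits at polynomial rates [11]. A normality test sees only the shape of the distribution of the residuals. It works at all because of Cramér's theorem [8]: an independent sum is Gaussian only if both terms are. The general stability estimate for that theorem is logarithmic [16].

The closest sharp result we know is due to Kotekal and Gao [13]. They show, using cumulants and moment matching, that when the means of $N$ Gaussian observations are only assumed bounded, their common variance can be estimated with minimax squared error $(\ln\ln N/\ln N)^2$. For finite Gaussian mixtures with unknown variance, it is known that the first unmatched moment determines the rate [6, 21]. We use this principle and its Hermite expansion. What these works leave undetermined is how many Gaussian moments a smooth or discretized field can have. Chen, Li and Li [7] match $q$ moments, to arbitrary precision, by piecewise linear functions of a Gaussian input with slopes $q^{O(q)}$. Our problem requires a uniform input and sharp bounds in both directions.

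We prove three results, for uniformly random points and independent Gaussian noise.

- For a fixed linear model, exact steps and any fixed $x_0\ne x_T$, the stopped method has error at least $N^{-1/6}$ up to a logarithm. The minimizer of (1.1) has error of order $N^{-1/2}$. For an orthonormal basis we find the exact exponent for every nonconstant initial misfit. These statements hold with probability asymptotically at least one minus the level of the test.
- The least $C^s$ norm of a function on $\Omega$ with $q$ standard Gaussian moments is $e^{sq/d+O(\sqrt q)}$. The least dimension of a uniform multilinear finite element space containing such a function is $e^{q+O(\sqrt q)}$.
- For misfits in a $C^s$ ball with $s>d/2$, we obtain the rate displayed in the abstract. The upper bound holds for every model and algorithm, and the lower bound for every normality test.

To our knowledge, these rates for the stopping rule and the two asymptotic formulas for moment matching are new.

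Section 2 states the method and relates the test to the moments of the misfit. Linear models are treated in Section 3, the moment problem in Section 4, and nonlinear models in Section 5. Section 6 applies the results to the linear version of the wave problem of [3].

## 2 The method

Let $Z$ be uniform on $\Omega$, and let $G$ be an independent standard Gaussian variable with density $\phi$ and distribution function $\Phi$. We set $\ell=\ln N$. Positive constants $c,C$ may change from line to line and never depend on $N$. The following assumption is in force throughout.

**Assumption 1.** *The data are $y_j=u(x_T,z_j)-\sigma\xi_j$, where $\sigma>0$ is fixed and $(z_j,\xi_j)$, $j=1,\dots,N$, are independent copies of $(Z,G)$.*

Thus $F(x)=r(b_x)$, where $r(b)=(b(z_j)+\sigma\xi_j)_{j\le N}$. For $r\in\mathbb R^N$ let $\bar r$ be its mean, let $\hat\sigma_r^2=N^{-1}\sum_j(r_j-\bar r)^2$, and let $\Phi_r$ be the empirical distribution function of the numbers $(r_j-\bar r)/\hat\sigma_r$. The Anderson-Darling statistic is
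$$W^2(r)=N\int_{\mathbb R}(\Phi_r-\Phi)^2\,w\,dt,\qquad w=\frac{\phi}{\Phi(1-\Phi)}, \tag{2.2}$$
with $W=\infty$ for constant vectors. It is invariant under translation and positive scaling of $r$, and $c\le w(t)\le C(1+|t|)$.

We fix a critical value $c_*>0$ and say that $b$ is *accepted* if $W^2(r(b))\le c_*$. Since $W^2(\xi)$ has a continuous limit law [18], the test has an asymptotic level $a=\lim P(W^2(\xi)>c_*)$.

> **Algorithm 2.1: Levenberg-Marquardt method with a normality test**
>
> Given $x_0$, $\eta_1\in(0,1)$ and $0<\lambda_{\min}\le\lambda_{\max}$. For $k=0,1,2,\dots$
>
> 1. If $W^2(F(x_k))\le c_*$, set $k_*=k$ and return $x_k$.
> 2. Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and let $p_k$ minimize
> $$m_k(p)=\tfrac1{2N}\|F(x_k)+J(x_k)p\|^2+\tfrac{\lambda_k}2\|p\|^2.$$
> 3. If $f(x_k)-f(x_k+p_k)\ge\eta_1(m_k(0)-m_k(p_k))$, set $x_{k+1}=x_k+p_k$. Otherwise set $x_{k+1}=x_k$.

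The choice of $\lambda_k$ may depend on the data. For linear models this includes the full-sample method of [3] with exact steps.

Let $\tau(b)$ be the standard deviation of $b(Z)$, that is, the $L^2$ distance from $b$ to the constants. This is the natural measure of error, as the test cannot see a constant. Let $H_j$ be the monic Hermite polynomials for the weight $\phi$, and let $h_j=H_j/\sqrt{j!}$ be their orthonormal versions. For nonconstant $b\in C(\Omega)$ define
$$\beta=\frac{b-Eb(Z)}{\tau(b)},\qquad \vartheta=\frac{\tau(b)}{\sqrt{\sigma^2+\tau(b)^2}},\qquad \mu_j(b)=Eh_j(\beta(Z)).$$
Then $\mu_1=\mu_2=0$. The *order* of $b$ is
$$\kappa(b)=\min\{j\ge3:\mu_j(b)\ne0\}.$$
It is the index of the first moment in which $\beta(Z)$ and $G$ differ, and it is finite because $\beta$ is bounded.

A residual, centred and scaled to unit variance, has the law of $\rho=\vartheta\beta(Z)+\sqrt{1-\vartheta^2}\,G$. We denote by $\chi^2(b)$ the chi-squared divergence of this law from that of $G$, and set $\chi^2(b)=0$ for constant $b$. The first lemma is standard, cf. [21].

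**Lemma 1.** *For nonconstant $b$ we have $Eh_j(\rho)=\vartheta^j\mu_j(b)$ and*
$$\chi^2(b)=\sum_{j\ge3}\vartheta^{2j}\mu_j(b)^2,\qquad \mu_j(b)^2\le2e^{\|\beta\|_\infty^2/2}. \tag{2.3}$$

*Proof.* Compare powers of $t$ in $Ee^{t\rho-t^2/2}=Ee^{t\vartheta\beta(Z)-t^2\vartheta^2/2}$, using $e^{ty-t^2/2}=\sum_j H_j(y)t^j/j!$. The density of $\rho$ divided by $\phi$ is bounded, so Parseval's identity gives the series. The last bound follows from $|h_j(y)|\le1.09\,e^{y^2/4}$, see [1, 22.14.17]. □

We next show that acceptance forces these moments to be small. The bound must be uniform in $b$, because the iterates depend on the noise. As usual, $C^s$ is the space of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. We put $\mathcal B_{s,L}=\{b:\|b\|_{C^s(\Omega)}\le L\}$.

**Lemma 2.** *Suppose that either*

(a) *$\mathcal B$ is a finite-dimensional subspace of $C(\Omega)$ and $q\ge3$ is fixed, or*

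(b) *$\mathcal B=\mathcal B_{s,L}$ with $s>d/2$, and $3\le q=q(N)\le\ell^{2/3}$.*

*Then, with probability tending to one, every accepted nonconstant $b\in\mathcal B$ satisfies*
$$\vartheta^j|\mu_j(b)|\le\ell^{Cq}N^{-1/2},\qquad 1\le j\le q. \tag{2.4}$$

*Proof.* Write $A\approx B$ if $|A-B|\le\ell^{Cq}N^{-1/2}$, a quantity that tends to zero. By invariance we may replace $r_j(b)$ with $\rho_j=v(z_j)+\omega\xi_j$, where $v=\vartheta\beta$ and $\omega=\sqrt{1-\vartheta^2}$.

There is a Hilbert space $\mathcal H$, continuously embedded in $C(\Omega)$, such that $\|v^i\|_{\mathcal H}\le C^{i+1}$ for all $b$ and $i\le q$. In case (a), take the span of the products of at most $q$ elements of $\mathcal B+\mathbb R$, and use $\|v\|_{L^2}\le1$. In case (b), take the Sobolev space $H^{s'}(\Omega)$ with $d/2<s'<s$, and use that $C^s$ is an algebra and $\|v\|_{C^s}\le2L/\sigma$.

Define functionals on $\mathcal H$ by
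$$\Xi_i(g)=\frac1N\sum_j\xi_j^i\,g(z_j)-EG^i\,Eg(Z).$$
Point evaluations are uniformly bounded on $\mathcal H$, so independence gives $E\|\Xi_i\|^2\le C(2q)^q/N$ for $i\le q$. Hence, with probability tending to one,
$$\max_{0\le i\le q}\|\Xi_i\|\le\ell^{2q}N^{-1/2},\qquad \max_j|\xi_j|\le2\sqrt\ell.$$
This event does not depend on $b$. On it, for $m\le q$,
$$\frac1N\sum_j\rho_j^m-E\rho^m=\sum_{i=0}^m\binom mi\omega^i\,\Xi_i(v^{m-i})\approx0.$$
In particular $\bar\rho\approx0$ and $\hat\sigma_\rho\approx1$. For large $N$, both $\rho_j$ and $\hat\rho_j=(\rho_j-\bar\rho)/\hat\sigma_\rho$ lie in $[-T,T]$ with $T=3\sqrt\ell$, and $\hat\rho_j^m\approx\rho_j^m$. Therefore
$$E\rho^m-EG^m\approx\frac1N\sum_j\hat\rho_j^m-EG^m=-\int mt^{m-1}(\Phi_\rho-\Phi)\,dt.$$

If $b$ is accepted, the Cauchy-Schwarz inequality and $w\ge c$ bound the integral over $[-T,T]$ by $CmT^mN^{-1/2}$. The remaining part is at most
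$$E[|G|^m;|G|>T]\le C(2q)^{q/2}N^{-9/4}.$$
Thus $E\rho^m\approx EG^m$ for all $m\le q$. The absolute values of the coefficients of $h_j$ sum to at most $j!\le\ell^q$, so $Eh_j(\rho)\approx0$. Lemma 1 now gives (2.4). □

## 3 Accuracy for linear models

We first need a converse to Lemma 2 for misfits that depend on the data. For misfits of size $N^{-1/2}$, statements of this kind are classical [14]. Ours are much larger.

We use the following fact [20, Theorems 2.5.2 and 2.6.7]. A pointwise measurable VC-subgraph class with a square-integrable envelope is a Donsker class. In particular, its empirical process is asymptotically uniformly equicontinuous for the $L^2$ distance.

**Lemma 3.** *Let $V\subset C(\Omega)$ be finite-dimensional, and let $b_N\in V$ depend on the data in any measurable way. If $\tau(b_N)\to0$ and $N\chi^2(b_N)\to0$ in probability, then $b_N$ is accepted with probability tending to $1-a$.*

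*Proof.* We may assume that $V$ contains the constants. For $v\in V$ with $\|v\|_\infty\le1$, $\omega\in[\frac12,\frac32]$ and $t\in\mathbb R$, let
$$g_{v,\omega,t}(z,\xi)=e^{t^2/16}\big(\mathbf 1\{v(z)+\omega\xi\le t\}-\mathbf 1\{t\ge0\}\big).$$
These functions are multiples of indicators of sets from a VC class, and they form a pointwise measurable VC-subgraph class. They vanish unless $|t|\le1+\frac32|\xi|$, so $\exp((1+\frac32|\xi|)^2/16)$ is a square-integrable envelope. As $(v,\omega)\to(0,1)$, the probability that $g_{v,\omega,t}\ne g_{0,1,t}$ tends to zero uniformly in $t$. Hence so does their $L^2$ distance.

Now let $\rho_j=v(z_j)+\omega\xi_j$ be the rescaled residuals of $b_N$, as in Lemma 2, with $(v,\omega)=(0,1)$ if $b_N$ is constant. The function $v$ has mean zero, lies in a fixed finite-dimensional space, and tends to zero in probability. Expanding it in a basis shows that the sample averages of $v(z_j)$, $v(z_j)\xi_j$ and $v(z_j)^2-\vartheta^2$ are $o_P(N^{-1/2})$. As $\omega^2=1-\vartheta^2\to1$, it follows that
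$$\bar\rho-\bar\xi=o_P(N^{-1/2}),\qquad \hat\sigma_\rho-\hat\sigma_\xi=o_P(N^{-1/2}). \tag{3.5}$$

Let $D$ be the distribution function of $v(Z)+\omega G$ with $(v,\omega)$ held fixed. Apply equicontinuity to the two parameter pairs
$$\big((v-\bar\rho)/\hat\sigma_\rho,\ \omega/\hat\sigma_\rho\big),\qquad\big(-\bar\xi/\hat\sigma_\xi,\ 1/\hat\sigma_\xi\big),$$
which both tend to $(0,1)$. Uniformly in $t$, this gives
$$\Phi_\rho(t)-\Phi_\xi(t)=D(\bar\rho+\hat\sigma_\rho t)-\Phi(\bar\xi+\hat\sigma_\xi t)+o_P(N^{-1/2})e^{-t^2/16}.$$
By the Cauchy-Schwarz inequality,
$$|D(y)-\Phi(y)|^2\le\chi^2(b_N)(1-\Phi(|y|))\le\chi^2(b_N)e^{-y^2/2}.$$
Together with (3.5) and the mean value theorem, this yields $\Phi_\rho(t)-\Phi_\xi(t)=o_P(N^{-1/2})e^{-t^2/16}$ uniformly in $t$. Since $e^{-t^2/8}w(t)$ is integrable, $W(r(b_N))-W(\xi)\to0$ in probability. The claim follows from the continuity of the limit law of $W^2(\xi)$. □

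**Assumption 2.** *The model is $u(x,z)=\sum_{i=1}^nx_i\varphi_i(z)$ with linearly independent $\varphi_i\in C(\Omega)$, and $x_0\ne x_T$. The model, $x_T$ and the inputs of Algorithm 2.1 do not depend on $N$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. Each of the following statements holds with probability at least $1-a-o(1)$.*

(i) *Algorithm 2.1 stops, and $\|x_{k_*}-x_T\|\ge N^{-1/6}/\ln N$.*

(ii) *If the $\varphi_i$ are orthonormal in $L^2(\Omega)$ and $b_{x_0}$ is nonconstant of order $\kappa$, the algorithm stops and*
$$\frac{N^{-1/(2\kappa)}}{\ln N}\le\|x_{k_*}-x_T\|\le(\ln N)^C\,N^{-1/(2\kappa)}. \tag{3.6}$$

*Proof.* Consider the sequence generated without step 1, and write $b_k=b_{x_k}$. For a linear model the actual reduction is at least the predicted one, so every step is taken. Let $\Sigma$ be the Gram matrix of the $\varphi_i$. Then $\Sigma_N=J^TJ/N=\Sigma+O_P(N^{-1/2})$, and the minimizer $x^*$ of (1.1) satisfies $x^*-x_T=O_P(N^{-1/2})$. Moreover,
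$$x_{k+1}-x^*=A_k(x_k-x^*),\qquad A_k=(I+\Sigma_N/\lambda_k)^{-1}.$$
With probability tending to one, the eigenvalues of all the $A_k$ lie in a fixed interval $[\theta_1,\theta_2]\subset(0,1)$. The errors $e_k=\|x_k-x^*\|$ then satisfy $\theta_1e_k\le e_{k+1}\le\theta_2e_k$.

In case (i) set $\kappa=3$. In both cases let $\bar k$ be the first index with $e_k\le N^{-1/(2\kappa)}\ell^{-1/2}$. With probability tending to one,
$$e_k\ge\theta_1N^{-1/(2\kappa)}\ell^{-1/2}\qquad\text{for all }k\le\bar k.$$
Thus both lower bounds hold whenever $b_{\bar k}$ is accepted. By Lemma 3, it suffices to show that $N\chi^2(b_{\bar k})\to0$ in probability.

On a finite-dimensional space $\|\beta\|_\infty$ is uniformly bounded. The terms with $j\ge\kappa$ in (2.3) therefore sum to $O_P(e_{\bar k}^{2\kappa})=o_P(1/N)$. This proves (i).

In case (ii) we have $\Sigma=I$. Put $t_k=\prod_{i<k}\lambda_i/(1+\lambda_i)$, and take $\theta_2\ge\lambda_{\max}/(1+\lambda_{\max})$. Telescoping gives
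$$\|A_{k-1}\cdots A_0-t_kI\|\le Ck\theta_2^{k-1}\|\Sigma_N-I\|.$$
Hence $b_k=t_kb_0+O_P(N^{-1/2})$ uniformly in $k$. For $k\le\bar k$, the quantities $t_k$, $e_k$, $\|x_k-x_T\|$ and $\tau(b_k)$ are consequently comparable, and they are much larger than $N^{-1/2}$. Each $\mu_j$ is invariant under positive scaling and smooth near $b_0$, so
$$\mu_j(b_k)=\mu_j(b_0)+O_P(N^{-1/2})/t_k,\qquad j\le\kappa,\quad k\le\bar k. \tag{3.7}$$
At $k=\bar k$, the terms with $3\le j<\kappa$ in (2.3) are thus $O_P(t_{\bar k}^{2j-2}/N)=o_P(1/N)$. This proves the lower bound in (3.6).

Finally, when $k_*\le\bar k$, relation (3.7) gives $|\mu_\kappa(b_{k_*})|\ge|\mu_\kappa(b_0)|/2$ outside an event of vanishing probability. Lemma 2(a) with $q=\kappa$ yields $\tau(b_{k_*})\le\ell^CN^{-1/(2\kappa)}$, which proves the upper bound. □

## 4 Functions with Gaussian moments

Theorem 1 leads us to ask how large the order of a function can be. We first show that a function with $q$ nearly Gaussian moments has a peak of volume at most about $e^{-q}$.

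**Lemma 4.** *Let $q$ be sufficiently large, and let $X$ be a bounded random variable with $|Eh_j(X)|\le e^{-q}$ for $1\le j\le q$. Then, with $M=\|X\|_\infty$ and an absolute constant $C$,*
$$P\big(|X|\ge(1-q^{-1/2})M\big)\le e^{-q+C\sqrt q}. \tag{4.8}$$

*Proof.* In this proof, norms of polynomials refer to the Gaussian measure. Expanding a polynomial $R$ of degree at most $q$ in the $h_j$ gives $|ER(X)-ER(G)|\le\sqrt q\,e^{-q}\|R\|_2$. Hypercontractivity [12, Theorem 5.10] gives $\|Q\|_4\le3^{(\deg Q)/2}\|Q\|_2$. Since $\sqrt3<e$, for large $q$ and $\deg Q_1+\deg Q_2\le q$ we obtain
$$|E(Q_1Q_2)(X)-E(Q_1Q_2)(G)|\le q^{-1}\|Q_1\|_2\|Q_2\|_2. \tag{4.9}$$

Let $m=\lfloor(q-1)/2\rfloor$, $\nu=\lceil\sqrt m\rceil$ and $Q=\nu^{-1/2}\sum_{j=m-\nu+1}^mh_j$, so that $\|Q\|_2=1$. The recurrence $yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives $\|yQ\|_2\le2\sqrt{m+1}$ and
$$E[GQ(G)^2]\ge2(1-1/\nu)\sqrt{m-\nu}\ge\sqrt{2q}-C.$$
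As $E[XQ(X)^2]\le M\,EQ(X)^2$, inequality (4.9) implies $M\ge\sqrt{2q}-C$. We can therefore choose an integer $p$ with
$$q/2-C\sqrt q\le p\le m,\qquad 2\sqrt p\le(1-q^{-1/2})M.$$

For $y\ge2\sqrt p$ and $0\le j<p$, we claim that $H_{j+1}(y)/H_j(y)\ge\sqrt p+\sqrt{p-j}$. This is clear for $j=0$. The recurrence $H_{j+1}=yH_j-jH_{j-1}$ gives the induction step, because
$$2\sqrt p-\frac j{\sqrt p+\sqrt{p-j}}=\sqrt p+\sqrt{p-j}.$$
Multiplying these bounds and comparing the sum of logarithms with an integral, we find for $|y|\ge2\sqrt p$ that
$$|H_p(y)|\ge p^{p/2}\exp\Big(p\int_0^1\ln(1+\sqrt{1-t})\,dt\Big)=(ep)^{p/2}.$$
Since $p!\le e\sqrt p\,(p/e)^p$, we have $h_p(y)^2\ge e^{2p-1}/\sqrt p$ for such $y$. Also $Eh_p(X)^2\le2$ by (4.9). Markov's inequality gives (4.8). □

The next lemma shows that resolving a peak of this volume is also sufficient. We truncate a function whose law is exactly Gaussian, approximate it, and restore its moments by a small correction.

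The correction comes from a consequence of Brouwer's theorem [10, Section 9.1]: a continuous vector field $\Psi$ on a Euclidean ball centred at the origin has a zero if $\langle\Psi(e),e\rangle\ge0$ on the boundary. A degree argument of this kind is used in [5] to construct spherical designs.

Fix a Lipschitz function $U:\Omega\to[0,1]$ such that
$$U(Z)\text{ is uniform},\qquad |\nabla U|\le C\min(U,1-U)^{1-1/d}\quad\text{a.e.} \tag{4.10}$$
One choice is $U(z)=I(z^{(1)}+\dots+z^{(d)})$, where $I$ is the distribution function of a sum of $d$ independent uniform variables. Indeed, $I'$ is bounded and $I(t)=1-I(d-t)=t^d/d!$ for $0\le t\le1$.

**Lemma 5.** *Let $q$ be sufficiently large and put $M=\sqrt{2q}+1$. Let $S$ be a bounded linear operator on $C(\Omega)$ such that, for every Lipschitz $v$,*
$$\|Sv-v\|_\infty\le\Delta\,\mathrm{Lip}(v),\qquad \Delta=q^{-6}e^{-M^2/(2d)}.$$
*Then there is a Lipschitz $v$ with $\|v\|_\infty\le M+1$ such that $(Sv)(Z)$ and $G$ have the same first $q$ moments. If only the even moments are required, $v$ can be chosen to vanish wherever $U=1/2$.*

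*Proof.* Let $\beta_0$ be $\Phi^{-1}(U)$ clipped to $[-M,M]$, and put $X=\beta_0(Z)$. Then $X$ has the law of $G$ clipped to $[-M,M]$. From (4.10) and $1-\Phi(|y|)\le C\phi(y)$ we obtain
$$\mathrm{Lip}(\beta_0)\le Ce^{M^2/(2d)},\qquad E\frac1{\phi(X)}\le C\sqrt q. \tag{4.11}$$

*The space of corrections.* Let $\mathcal G=\{R\phi:\deg R<q\}$, with the inner product of $L^2(\mathbb R,dy)$. It is spanned by the orthonormal Hermite functions $\psi_0,\dots,\psi_{q-1}$, which satisfy $-\psi_j''+y^2\psi_j=(2j+1)\psi_j$.

Take $g\in\mathcal G$ with $\|g\|_2=1$. The differential equation gives $\|g'\|_2\le\sqrt{2q}$. Since $g'$ lies in the span of $\psi_0,\dots,\psi_q$, it also gives $\|g''\|_2\le2q$. Applying $\|g\|_\infty^2\le\|g\|_2\|g'\|_2$ to $g$ and to $g'$, we get, for large $q$,
$$\|g\|_\infty\le\sqrt q,\qquad\|g'\|_\infty\le q. \tag{4.12}$$

Mehler's formula [19, Lemma 1.1.1] states that, for $\alpha>0$,
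$$\sum_{j\ge0}e^{-2\alpha j}\psi_j(y)^2=\big(\pi(1-e^{-4\alpha})\big)^{-1/2}e^{-y^2\tanh\alpha}.$$
With $\alpha=q^{-1/4}$ it yields
$$g(y)^2\le\sum_{j<q}\psi_j(y)^2\le Cq^{1/8}e^{2\alpha q-y^2\tanh\alpha}.$$
As $\tanh\alpha\ge\alpha-\alpha^3/3$, for large $q$ we have $M^2\tanh\alpha\ge2\alpha q+2q^{1/4}$ and $M\tanh\alpha\ge1$. Hence $|g(y)|\le Cq^{1/16}e^{-q^{1/4}}e^{M-|y|}$ for $|y|\ge M$, and
$$\int_{|y|>M}(|g|+g^2)\,dy\le q^{-5}. \tag{4.13}$$

*The vector field.* For $e\in\mathcal G$ with $\|e\|_2\le q^{-4}$, put $v_e=\beta_0+e\circ\beta_0$ and $X_e=(Sv_e)(Z)$. By (4.11) and (4.12), $\|v_e\|_\infty\le M+1$ and
$$X_e=X+e(X)+\epsilon,\qquad |e(X)|\le q^{-7/2},\qquad|\epsilon|\le Cq^{-6}.$$
For $g\in\mathcal G$ let $P_g$ be the polynomial with $P_g'=g/\phi$ and $P_g(0)=0$. Define a continuous field $\Psi$ on this ball by
$$\langle\Psi(e),g\rangle=EP_g(X_e)-EP_g(G),\qquad g\in\mathcal G.$$
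The $P_g$ are all the polynomials of degree at most $q$ that vanish at zero. So a zero of $\Psi$ provides the required $v$.

*The boundary condition.* Let $e=q^{-4}g$ with $\|g\|_2=1$, and write $P=P_g$. By (4.13),
$$|EP(X)-EP(G)|\le\int_{|y|>M}|P'(y)|(1-\Phi(|y|))\,dy\le q^{-5}.$$
By (4.12), $|P'(X)|\le\sqrt q/\phi(X)$. For $y$ between $X$ and $X_e$ we have $\phi(y)\ge\phi(X)/2$, so
$$|P''(y)|=\frac{|g'(y)+yg(y)|}{\phi(y)}\le\frac{Cq}{\phi(X)}.$$
Taylor's formula and (4.11) give
$$EP(X_e)-EP(X)=q^{-4}E\frac{g(X)^2}{\phi(X)}+O(q^{-5})+O(q^{-11/2}),$$
where the two errors come from $\epsilon$ and from the second-order remainder. The expectation on the right is at least $\int_{-M}^Mg^2\,dy\ge1/2$. Thus $\langle\Psi(e),e\rangle>0$ for large $q$, and $\Psi$ has a zero.

For the last assertion, repeat the argument in the subspace of odd functions in $\mathcal G$. Then the $P_g$ are the even polynomials vanishing at zero, and $e(0)=0$. □

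Let $V_n$ be the space of continuous piecewise multilinear functions on the uniform grid of width $1/m$ in $\Omega$. Its dimension is $n=(m+1)^d$.

**Theorem 2.** *Fix $d\ge1$ and $s>0$, and let $q$ be sufficiently large.*

(i) *If $\beta\in C^s(\Omega)$ has mean zero, variance one, and $|\mu_j(\beta)|\le e^{-q}$ for $1\le j\le q$, then $\|\beta\|_{C^s}\ge e^{sq/d-C\sqrt q}$.*

(ii) *There is a function $\beta$ whose first $q$ moments are those of $G$, with $\|\beta\|_\infty\le\sqrt{2q}+2$ and $\|\beta\|_{C^s}\le e^{sq/d+C\sqrt q}$.*

(iii) *As $n\to\infty$, the largest order $\kappa_n$ of a nonconstant function in $V_n$ satisfies*
$$\kappa_n=\ln n+O(\sqrt{\ln n}).$$

*The constants depend only on $d$ and $s$.*

*Proof.* (i) Put $\Lambda=\|\beta\|_{C^s}$ and $M=\|\beta\|_\infty=|\beta(z^*)|$, so that $\Lambda\ge M\ge1$. Let $B\subset\Omega$ be a cube with a vertex at $z^*$ and side $\delta=c(\sqrt q\,\Lambda)^{-1/s}$.

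For small $c$, the Taylor polynomial $\pi$ of $\beta$ at $z^*$, of degree $\lceil s\rceil-1$, satisfies $|\beta-\pi|\le\frac12q^{-1/2}$ on $B$. Hence $|\pi|\le2M$ on $B$, and equivalence of norms on polynomials of fixed degree gives $|\nabla\pi|\le CM/\delta$ there. It follows that $|\beta|\ge(1-q^{-1/2})M$ on a cube of side $cq^{-1/2}\delta$. By Lemma 4,
$$(cq^{-1/2}\delta)^d\le e^{-q+C\sqrt q},$$
which proves the claim.

(ii) Extend $v$ to $\mathbb R^d$ by composing it with the projection onto $\Omega$. Let $Sv$ be its convolution with a fixed smooth probability density, rescaled to have support in the ball of radius $\Delta$. Then Lemma 5 applies, $\|Sv\|_\infty\le\|v\|_\infty$, and $\|Sv\|_{C^s}\le C\Delta^{-s}\|v\|_\infty$. Since $\Delta^{-d}=e^{q+O(\sqrt q)}$, the function $\beta=Sv$ has the stated properties.

(iii) Every $\beta\in V_n$ satisfies $\mathrm{Lip}(\beta)\le Cm\|\beta\|_\infty$, so the probability in (4.8) is at least $cq^{-d/2}/n$. For large $q$, Lemma 4 shows that $\kappa_n>q$ requires $\ln n\ge q-C\sqrt q$.

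Conversely, nodal interpolation has error at most $\sqrt d\,\mathrm{Lip}(v)/m$. It satisfies the hypothesis of Lemma 5 when $\ln n\ge q+C\sqrt q$, and then $\kappa_n>q$. □

Combining Theorems 1 and 2 gives the worst exponent for finite element models.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with an orthonormal basis of $V_n$. Among the starting points with nonconstant misfit, the smallest exponent $1/(2\kappa)$ in (3.6) is $1/(2\ln n+O(\sqrt{\ln n}))$.*

These problems are asymptotically perfectly conditioned, and without step 1 the method converges linearly to a point with error $O_P(N^{-1/2})$. The whole loss is due to the stopping rule.

## 5 Accuracy for smooth nonlinear models

We now drop Assumption 2 and require only a bound on the smoothness of the misfit. By a *normality test of asymptotic level $a$* we mean any test, possibly randomized, that sees only the residual vector and rejects an i.i.d. Gaussian sample with probability at most $a+o(1)$, uniformly in its mean and variance. In particular, it is not given the points $z_j$.

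**Theorem 3.** *Let Assumption 1 hold, and fix $s>d/2$ and $L>0$. There is a constant $K$ such that, with*
$$\varepsilon_N^\pm=\exp\Big(-\sqrt{\tfrac s{2d}\ln N}\pm K(\ln N)^{1/4}\Big), \tag{5.14}$$
*the following statements hold.*

(i) *With probability tending to one, every $b\in\mathcal B_{s,L}$ accepted by the Anderson-Darling test satisfies $\tau(b)\le\varepsilon_N^+$.*

(ii) *For large $N$ there are deterministic $b_N\in\mathcal B_{s,L}$, with mean zero and $\tau(b_N)\ge\varepsilon_N^-$, such that every normality test of asymptotic level $a$ accepts $r(b_N)$ with probability at least $1-a-o(1)$.*

*Proof.* Put $A=\sqrt{s\ell/(2d)}$.

(i) Take $q=\lfloor dA/s\rfloor$, so that $qA\le\ell/2$, and work on the event of Lemma 2(b). Suppose that $b$ is accepted and $\tau(b)>\varepsilon_N^+$. Since $\vartheta\ge\tau(b)/\sqrt{\sigma^2+L^2}$, for $1\le j\le q$ and large $N$ we have
$$|\mu_j(b)|\le\vartheta^{-q}\ell^{Cq}e^{-\ell/2}\le\exp\big(-Kq\ell^{1/4}+Cq\ln\ell\big)\le e^{-q}.$$
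Theorem 2(i) gives
$$\frac{2L}{\tau(b)}\ge\|\beta\|_{C^s}\ge\exp(A-C\ell^{1/4}),$$
with $C$ independent of $K$. For $K>C$ and large $N$, this contradicts $\tau(b)>\varepsilon_N^+$.

(ii) Take $q=\lceil dA/s\rceil$, so that $2sq^2/d\ge\ell$. With $\beta$ from Theorem 2(ii), set
$$b_N=\tau\beta,\qquad \tau=\exp(-sq/d-C_1\sqrt q).$$
For a sufficiently large constant $C_1$ we have $b_N\in\mathcal B_{s,L}$. For sufficiently large $K$ we then have $\tau\ge\varepsilon_N^-$.

The terms with $j\le q$ in (2.3) vanish. For large $N$, this gives $\chi^2(b_N)\le4e^{(\sqrt{2q}+2)^2/2}(\tau/\sigma)^{2q}$, and hence
$$\ln\big(N\chi^2(b_N)\big)\le\ell-2sq^2/d-2C_1q^{3/2}+O(q)\longrightarrow-\infty.$$
The entries of $r(b_N)$ are independent. The total variation distance between its law and $\mathcal N(0,(\sigma^2+\tau^2)I_N)$ is therefore at most
$$\tfrac12\big((1+\chi^2(b_N))^N-1\big)^{1/2}\longrightarrow0.$$
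Every test thus has asymptotically the same acceptance probability under the two laws. □

Part (i) is uniform over the ball. It applies to the point returned by Algorithm 2.1 for any model, provided that its misfit lies in $\mathcal B_{s,L}$. It also covers inexact or subsampled steps when the test is applied to all $N$ residuals.

Part (ii) is attained by Algorithm 2.1 for the model $u(x,z)=x\,b_N(z)$, with $x_T=0$ and $x_0=1$. The method then returns its starting point with probability $1-a-o(1)$. This worst-case model depends on $N$, unlike those of Corollary 1.

## 6 A data assimilation problem

We return to the wave problem of [3, Section 6.1], omitting its nonlinear term and its background term:
$$u_{tt}=u_{zz},\qquad u(0,t)=u(1,t)=0,\qquad u(z,0)=u_0(z),\qquad u_t(z,0)=0.$$
The exact solution is observed at uniformly random points $(z,t)\in[0,1]^2$. The unknown $u_0$ is continuous and piecewise linear on a uniform grid with $n$ interior nodes, and it vanishes at the endpoints. We use linear coordinates $x$ with $\|x\|^2=\frac12\|u_0\|_{L^2}^2$.

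**Corollary 2.** *For this model, under Assumption 1, fix $n$ and $x_0\ne x_T$. Then (3.6) holds with probability at least $1-a-o(1)$, with an even order $\kappa\ge4$. For almost every $x_0$ we have $\kappa=4$, so the error is $N^{-1/8}$ up to logarithms. The largest $\kappa$ over all starting points is $\ln n+O(\sqrt{\ln n})$.*

*Proof.* By linearity, the misfit is itself a solution. Let $u$ be a solution and let $\tilde u_0$ be the odd 2-periodic extension of its initial state. Then
$$u(z,t)=\tfrac12\big(\tilde u_0(z+t)+\tilde u_0(z-t)\big).$$
This function is odd in $z$, even in $t$, and satisfies $u(1-z,1-t)=-u(z,t)$. Its law on $[0,1]^2$ therefore equals its law on the torus $(\mathbb R/2\mathbb Z)^2$. On the torus, $z+t$ and $z-t$ are independent and uniform. Hence $u$ has the law of $(Y+Y')/2$, where $Y,Y'$ are independent values of $\tilde u_0$ at uniform points of $[-1,1]$.

It follows that $\|u\|_{L^2}=\|x\|$, so Theorem 1(ii) applies. The order is the index of the first nonzero cumulant beyond the second. The $j$th cumulant of $u$ is $2^{1-j}$ times that of the symmetric variable $Y$. Thus $u$ and $\tilde u_0$ have the same order, which is even.

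The fourth cumulant of $Y$ is a polynomial in $x$. It is not identically zero, because a hat function gives $EY^4/(EY^2)^2=9(n+1)/10\ne3$. So $\kappa=4$ almost everywhere.

Theorem 2(iii), applied to $\tilde u_0$ on its $2n+3$ nodes in $[-1,1]$, bounds the largest order from above. For the lower bound, apply the last assertion of Lemma 5 with $d=1$ and nodal interpolation. Take for $U$ the piecewise linear function with values $\frac12,1,0,\frac12$ at $0,\frac14,\frac34,1$. The resulting $u_0$ vanishes at both endpoints, and its odd extension has $q$ Gaussian moments as soon as $\ln n\ge q+C\sqrt q$. □

In Tables 1 and 2 of [3], the returned points lie between $1.2\cdot10^{-2}$ and $7.8\cdot10^{-2}$ from the reference minimizer in root mean square. The reported distance from that minimizer to the true state is $5.2\cdot10^{-3}$. This agrees qualitatively with Corollary 2, although those runs use a nonlinear model, adapted from [9], and do not test the asymptotic exponents.

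## 7 Conclusions

For uniformly random observation points and Gaussian noise, a normality test with estimated mean and variance does certify that a smooth misfit is close to a constant, but only at a very slow rate. For fixed orthonormal linear models, the rate is set by the first non-Gaussian moment of the initial misfit. On uniform multilinear finite element spaces, the worst exponent is asymptotic to $1/(2\ln n)$. On $C^s$ balls with $s>d/2$, no polynomial rate remains, and the Anderson-Darling test already attains the best leading constant in (5.14). A better worst-case guarantee must use more than the shape of the residual distribution, for example the noise level, the observation points or the gradient.
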